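# How Much Can Adaptive Data Mixing Save? Near-Tight Minimax Sample Complexity for Nonconvex Multi-Task Learning Under Low Gradient Conflicts

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive data mixing aims to save samples by training on the tasks that currently need it, but finding those tasks also takes samples. We determine the net saving in the minimax sense. We consider $K$ smooth nonconvex tasks whose gradient conflict stays a fixed relative margin below the threshold $1/(2(K-1))$. The gradient noise has covariance of trace at most $\sigma^2$ and Frobenius norm at most $\sigma^2/\sqrt r$. The goal is one model at which the $\ell_p$ norm of the task gradient norms is at most $\varepsilon$, where $2\le p\le\infty$.

For small $\varepsilon$, in unrestricted dimension, and up to powers of $\log K$, the sample complexity is that of a single task multiplied by

- $K^{4/p}+K$ for predetermined schedules and for tuned static mixtures,
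- $K^{4/p}+K/\sqrt r$ for adaptive mixing from stochastic gradients, and
- $K^{4/p}$ when exact gradient norms are supplied for free.

Adaptivity therefore saves a factor $\min\{K,\sqrt r\}$ for the worst task, and at most logarithmic factors when $p\le4$ or $r=1$. The lower bounds hold for randomized algorithms, even when the task gradients are exactly orthogonal everywhere. They rest on a construction of orthogonal tasks that must be trained in a hidden order.

## 1 Introduction

A model pretrained on many domains needs a rule for choosing the domain of each sample. The rule may be fixed in advance, perhaps with the help of a proxy model [2], or revised during training [3, 4].

Li, Deng, Zhong, Razaviyayn and Mirrokni [1] made an optimization argument for revising it. They observed that task gradients in language model pretraining rarely conflict and are often nearly orthogonal. Their algorithm, PiKE, favors tasks with large gradients and small noise. For its conceptual version they proved a rate with no dependence on the number $K$ of tasks in the orthogonal regime. Their bound for uniform mixing is larger by a factor $K^2$ when the noise levels are equal.

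This comparison does not yet tell us what adaptivity is worth. Both rates are upper bounds. The conceptual algorithm is not charged for the gradient norms it uses. The two rates also measure different things: one controls each task gradient, and the other controls the gradient of the total loss. We therefore ask:

> *When every sample is counted and the goal is held fixed, how much can the best adaptive mixing rule save over the best non-adaptive one?*

Let $N_1=L\Delta\sigma^2/\varepsilon^4$ be the optimal sample complexity of one task with smoothness $L$ and initial gap $\Delta$ [5]. The answer depends on the criterion and on the effective rank $r$ of the noise.

> **Key results.** Under Assumptions 3.1–3.3, for a fixed conflict margin and $\varepsilon$ as small as in (3), the minimax sample complexity divided by $N_1$ is as follows, up to powers of $\log K$.
>
> | Mixing rule | General $p$ | $p=2$ | $p=\infty$ (worst task) |
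> |---|---|---|---|
> | Predetermined schedule or tuned static mixture | $K^{4/p}+K$ | $K^2$ | $K$ |
> | Adaptive | $K^{4/p}+K/\sqrt r$ | $K^2$ | $1+K/\sqrt r$ |
> | Adaptive, with free exact gradient norms | $K^{4/p}$ | $K^2$ | $1$ |
>
> Versions of one algorithm attain all three rows (Theorem 3.4). Every lower bound holds with exactly orthogonal gradients (Theorem 4.1).

The two rates compared in [1] correspond to the top entry for $p=2$ and the bottom entry for $p=\infty$. Of the factor $K^2$ between them, one factor $K$ comes from the change of criterion. Adaptivity recovers the other in full when $r\ge K^2$, and recovers essentially none of it under bounded variance alone. Appendix A discusses related work, and Appendix B contains the proofs.

**Problem definition and notation.** The task losses are $\mathcal L_1,\dots,\mathcal L_K:\mathbb R^d\to\mathbb R$, with $K\ge2$ and $\mathcal L=\sum_k\mathcal L_k$. For $p\in[2,\infty]$ let

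$$G_p(\theta)=\big\|\big(\|\nabla\mathcal L_1(\theta)\|,\dots,\|\nabla\mathcal L_K(\theta)\|\big)\big\|_p .$$

Thus $G_\infty$ is the largest task gradient norm, and $G_2=\|\nabla\mathcal L\|$ when the gradients are orthogonal.

An algorithm makes $N$ queries $(k_t,\theta_t)$, each returning one stochastic gradient of task $k_t$ at $\theta_t$, and then outputs $\hat\theta$. It *succeeds* if $G_p(\hat\theta)\le\varepsilon$ with probability at least $1/2$. The points $\theta_t$ and $\hat\theta$ may depend on the past in any randomized way, so every optimizer and every reweighting of the gradients is allowed. We distinguish four ways of choosing the tasks.

- **Scheduled:** the sequence $(k_t)$ is fixed in advance, possibly at random, independently of the instance.
- **Tuned:** the $k_t$ are i.i.d. from a weight vector $w$. This vector may be any function of the instance that is invariant under orthogonal changes of the coordinates of $\theta$. The tuner thus knows everything about the losses and the noise except their orientation.
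- **Adaptive:** $k_t$ may depend on the past.
- **Informed:** the algorithm is adaptive and sees all the exact norms $\|\nabla\mathcal L_k(\theta_t)\|$ before choosing $k_t$.

The minimax sample complexity of a class is the least $N$ for which one of its algorithms succeeds on all instances in all dimensions. We write $\Lambda=\log_2(2K)$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

## 2 Main Building Blocks

This section gives three observations that motivate the results.

### Building Block #1: Ranking Tasks Can Be Cheaper Than Training on Them

Let $\bar g$ and $\bar g'$ be independent averages of $n$ stochastic gradients with mean $g$ and covariance $\Sigma$. Then $\langle\bar g,\bar g'\rangle$ is unbiased for $\|g\|^2$, and

$$\mathbb E\|\bar g-g\|^2=\frac{\operatorname{Tr}\Sigma}{n},\qquad \operatorname{Var}\langle\bar g,\bar g'\rangle=\frac{2g^\top\Sigma g}{n}+\frac{\|\Sigma\|_F^2}{n^2}.\tag{1}$$

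The cost of estimating a gradient is governed by $\operatorname{Tr}\Sigma$, while $\|\Sigma\|_F$ suffices for its norm. This is classical in high-dimensional testing [9]. If the noise is spread evenly over $r$ directions, the two quantities differ by $\sqrt r$.

### Building Block #2: The Criterion Decides Which Case Is Hardest

Suppose $G_p=\varepsilon$ because $s$ orthogonal tasks each have gradient norm $\varepsilon s^{-1/p}$. A step on these tasks needs about $\sigma^2s^{2/p}/\varepsilon^2$ samples from each, and lowers the loss by about $\varepsilon^2s^{1-2/p}/L$. Lowering the loss by $\Delta$ then costs $N_1s^{4/p}$ samples if only these tasks are sampled, and $N_1Ks^{4/p-1}$ under uniform sampling.

For $p<4$, uniform sampling is at its worst when $s=K$, and there it wastes nothing. For $p>4$, it is at its worst when $s=1$. This suggests a threshold at $p=4$.

### Building Block #3: Orthogonal Tasks Can Have Prerequisites

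One might expect tasks with orthogonal gradients to be learned independently, so that only the amount of data from each would matter. The next example shows why this can fail.

**Example 2.1.** On $\mathbb R^2$, let $u(s,y)=-s+\log\cosh y$ and $W(s,y)=e^s\sinh y$. Then $\langle\nabla u,\nabla W\rangle=0$ everywhere. Gradient flow on $u$ moves $(-m,0)$ to $(0,0)$. The value of $W$ stays fixed along the way, while $\|\nabla W\|$ grows from $e^{-m}$ to $1$.

Training one task can thus raise the gradient of an orthogonal task above the noise. Our lower bounds chain many such handovers, so that the task worth training keeps changing.

## 3 Method

### 3.1 Assumptions

**Assumption 3.1 (smoothness).** Each $\mathcal L_k$ and the sum $\mathcal L$ have $L$-Lipschitz gradients, and $\mathcal L(0)-\inf\mathcal L\le\Delta$.

The analysis in [1] also applies the descent lemma to the sum with constant $L$. Our upper bound uses smoothness only for the sum.

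**Assumption 3.2 (low conflict, as defined in [1]).** There is $\underline c\ge0$ with $\mu:=1-2\underline c(K-1)>0$ such that, for all $\theta$ and $j\ne k$,

$$\langle\nabla\mathcal L_j(\theta),\nabla\mathcal L_k(\theta)\rangle\ge-\underline c\,\big(\|\nabla\mathcal L_j(\theta)\|^2+\|\nabla\mathcal L_k(\theta)\|^2\big).$$

The conflict condition in the convergence theorem of [1] implies $\mu>0$. Some margin is necessary. Linear losses whose gradients form a centered regular simplex have $\mu=0$ and $\mathcal L\equiv0$, and their gradients never become small.

**Assumption 3.3 (noise).** Each query $(k,\theta)$ uses fresh randomness. It returns a vector with mean $\nabla\mathcal L_k(\theta)$ and covariance $\Sigma$ satisfying

$$\operatorname{Tr}\Sigma\le\sigma^2,\qquad\|\Sigma\|_F\le\sigma^2/\sqrt r,\qquad r\ge1.$$

Since $\|\Sigma\|_F\le\operatorname{Tr}\Sigma$, the case $r=1$ is the usual bounded variance assumption.

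### 3.2 Probing and Training at a Random Scale

The algorithm draws a number $s$, ranks the tasks to the accuracy needed at that scale, and trains on the top $s$. Let $\mathcal S=\{1,2,4,\dots\}\cap[1,K]$ and $H=\sum_{s\in\mathcal S}s^{2/p-1}$. Let $R$ be the least odd integer with $R\ge\Lambda+1$, and set

$$\lambda_s=\frac{\varepsilon^2s^{-2/p}}{24\Lambda},\quad n_s=\Big\lceil\frac{1600\,\sigma^2}{\mu^2\sqrt r\,\lambda_s}\Big\rceil,\quad n_s'=\Big\lceil\frac{\sigma^2}{\lambda_s}\Big\rceil,\quad T=\Big\lceil\frac{32HL\Delta}{\mu^2\varepsilon^2}\Big\rceil .$$

**Algorithm 1.** Start at $\theta_0=0$. For $t=0,\dots,T-1$:

1. Draw $s\in\mathcal S$ with probability $\pi_s=s^{2/p-1}/H$.
2. *Probe.* For each task $k$, let $\hat y_k$ be the median of $R$ independent copies of $\langle\bar g,\bar g'\rangle$, computed at $\theta_t$ with $n=n_s$.
3. Let $I$ be the set of the $s$ tasks with the largest $\hat y_k$.
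4. *Train.* For each $k\in I$, average $n_s'$ fresh gradients into $\hat g_k$. Set $\theta_{t+1}=\theta_t-\frac\mu L\sum_{k\in I}\hat g_k$.

Output one of $\theta_0,\dots,\theta_{T-1}$ uniformly at random.

The algorithm needs $O(d+K)$ memory.

**Theorem 3.4 (upper bounds).** Suppose Assumptions 3.1–3.3 hold, $p\in[2,\infty]$, and $\varepsilon^2\le\min\{\sigma^2/\sqrt r,\,L\Delta\}$. In each class, a version of Algorithm 1 succeeds with at most $C\mu^{-4}\Lambda^3N_1\Psi$ samples, where

$$\Psi=\begin{cases}K^{4/p}+K&\text{(scheduled or tuned)},\\ K^{4/p}+K/\sqrt r&\text{(adaptive)},\\ K^{4/p}&\text{(informed)}.\end{cases}\tag{2}$$

The first bound is attained by round-robin sampling and by uniform i.i.d. sampling.

*Remark 1.* No upper bound on the alignment of the gradients is needed.

## 4 Lower Bounds

**Theorem 4.1 (lower bounds).** There is a universal $c_0>0$ with the following property. Let $K\ge2$, $r\ge1$, $p\in[2,\infty]$, and

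$$\varepsilon^2\le\frac{c_0}{\Lambda^2}\min\Big\{\frac{\sigma^2}{\sqrt r},\ \frac{L\Delta}{K}\Big\}.\tag{3}$$

In each class, with $\Psi$ as in (2), every algorithm using at most $c_0\Lambda^{-4}N_1\Psi$ samples fails on some instance of sufficiently large dimension. This instance satisfies Assumptions 3.1 and 3.3, and

$$\langle\nabla\mathcal L_j(\theta),\nabla\mathcal L_k(\theta)\rangle=0\qquad\text{for all }\theta\text{ and all }j\ne k.$$

Dividing the rates in Theorems 3.4 and 4.1 answers the question of the introduction.

**Corollary 4.2 (the value of adaptivity).** Fix $\mu\in(0,1]$ and assume (3). Over the instances satisfying Assumptions 3.1–3.3, the ratio of the scheduled (or tuned) minimax sample complexity to the adaptive one is, up to powers of $\Lambda$,

$$1\quad\text{for }2\le p\le4,\qquad\qquad\min\{K^{1-4/p},\sqrt r\}\quad\text{for }4\le p\le\infty.$$

*Remark 2.* For $p\le4$, uniform sampling with adaptively reweighted gradients is minimax optimal up to logarithms, even against informed algorithms. For $p>4$ and large $r$, no such reweighting makes up for a fixed mixture in the worst case.

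*Remark 3.* Li et al. [1] report that estimating gradient statistics costs little in practice. For the worst-task criterion, our bounds give the corresponding minimax condition: estimation is essentially free when $r\gtrsim K^2$, and it dominates the cost when $r$ is polynomially smaller.

## 5 Conclusion

Under low gradient conflict, the minimax value of adaptive mixing is determined, up to logarithms, by the number of tasks, the stationarity criterion and the effective rank of the noise. Requiring exact orthogonality does not change the rates.

The results have several limits.

- They concern stationarity in the worst case and in high dimension. Particular training problems may behave differently.
- The parameter $r$ is the squared ratio of two upper bounds on the noise. The instance behind the term $K/\sqrt r$ has rank-one noise of variance at most $\sigma^2/\sqrt r$.
- The lower bounds are for the oracle of Assumption 3.3. They do not cover reusing a smooth sample loss at several points, and the term $K/\sqrt r$ is not claimed when exact loss values are available.
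- We require one model that is good for all tasks at once. The guarantee stated in [1] bounds $\mathbb E\|\nabla\mathcal L_k(\hat\theta)\|^2$ for each $k$ separately, which lets different tasks fail on different runs. Our lower bounds do not address that weaker requirement.

## References

1. Z. Li, Y. Deng, P. Zhong, M. Razaviyayn, V. Mirrokni. PiKE: Adaptive data mixing for large-scale multi-task learning under low gradient conflicts. arXiv:2502.06244, 2025.
2. S. M. Xie et al. DoReMi: Optimizing data mixtures speeds up language model pretraining. NeurIPS, 2023.
3. M. F. Chen et al. Skill-it! A data-driven skills framework for understanding and training language models. NeurIPS, 2023.
4. Y. Jiang et al. Adaptive data optimization: Dynamic sample selection with scaling laws. ICLR, 2025.
5. Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
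6. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
7. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
8. C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
9. S. X. Chen, Y.-L. Qin. A two-sample test for high-dimensional data with applications to gene-set testing. *Annals of Statistics*, 2010.
10. L. Chen, H. Fernando, Y. Ying, T. Chen. Three-way trade-off in multi-objective learning: Optimization, generalization and conflict-avoidance. NeurIPS, 2023.
11. J. Nutini, M. Schmidt, I. Laradji, M. Friedlander, H. Koepke. Coordinate descent converges faster with the Gauss–Southwell rule than random selection. ICML, 2015.
12. A. Blum, N. Haghtalab, A. Procaccia, M. Qiao. Collaborative PAC learning. NeurIPS, 2017.
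13. N. Haghtalab, M. Jordan, E. Zhao. On-demand sampling: Learning optimally from multiple distributions. NeurIPS, 2022.
14. N. Haghtalab, O. Montasser, M. Qiao. Sample-adaptivity tradeoff in on-demand sampling. arXiv:2511.15507, 2025.
15. R. Hanashiro, A. Shetty, P. Jaillet. Is multi-distribution learning as easy as PAC learning: Sharp rates with bounded label noise. arXiv:2602.21039, 2026.
16. Y. Efroni et al. Aligned multi objective optimization. arXiv:2502.14096, 2025.
17. R. Das, N. Patel, M. Razaviyayn, V. Mirrokni. Less is more: Convergence benefits of fewer data weight updates over longer horizon. arXiv:2602.19510, 2026.
18. J. Li, H. Zhang, J. Xu, T. Cai, J. Zhang. Beyond data schedule: Fast LLM pretraining on data mixtures by loss-reweighting. arXiv:2610.32141, 2026.
19. L. Yang. A per-objective adaptive sampling algorithm for finite-sum multiobjective optimization. arXiv:2612.38561, 2026.
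20. B. Zhao, N. Dehmamy, R. Walters, R. Yu. Symmetry teleportation for accelerated optimization. NeurIPS, 2022.

## Appendix A: Related Work

**Data mixing and multi-task optimization.** The closest work is [1]. We take from it the conflict model and the idea of sampling tasks according to their gradient norms. Das et al. [17] study how often to update mixture weights in a bilevel formulation with strongly convex losses. J. Li et al. [18] show, for two orthogonal regression tasks, that remixing with a shared step size cannot dominate loss reweighting. Yang [19] adapts per-objective batch sizes to reach Pareto stationarity. Efroni et al. [16] exploit a shared minimizer of convex objectives. We are not aware of earlier matching bounds for adaptive and non-adaptive mixing of nonconvex tasks.

**On-demand sampling.** In multi-distribution learning, adaptive sampling makes the number of distributions enter the sample complexity additively [12, 13]. The number of adaptive rounds is studied in [14], and the cost of testing which distributions are already fit is studied in [15]. In our setting the search for an unfinished task recurs throughout training, so its cost multiplies $N_1$.

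**Techniques.** The statistic in (1) is a split-sample form of the one in [9], and double sampling is used in multi-objective optimization in [10]. Step 3 of Algorithm 1 is a Gauss–Southwell rule [11]. Our lower bounds use zero-chains [6], Bernoulli masking of the next link [5], hiding by random directions [6, 7], and direct sums [8]. Prerequisites between skills motivate [3]. Moving along a level set to enlarge a gradient is the idea of symmetry teleportation [20]. The main new ingredient is a chain that passes from task to task while their gradients remain exactly orthogonal on all of $\mathbb R^d$.

## Appendix B: Derivations and Proofs

### B.1 Proof of Theorem 3.4

Fix an iteration and condition on $\theta_t$ and $s$. Write $g_k=\nabla\mathcal L_k(\theta_t)$, $y_k=\|g_k\|^2$ and $\lambda=\lambda_s$. Let $Y_s$ be the sum of the $s$ largest $y_k$.

**Lemma B.1.** The variable $Z=\max_k|\hat y_k-y_k|/(y_k+\lambda)$ satisfies $\mathbb EZ\le\mu/8$.

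*Proof.* Put $\gamma=\mu/40$, so that $\|\Sigma\|_F/n_s\le\gamma^2\lambda$. By (1), each inner product has variance at most $2\gamma^2\lambda y_k+\gamma^4\lambda^2\le\gamma^2(y_k+\lambda)^2$. It therefore errs by more than $v\gamma(y_k+\lambda)$ with probability at most $v^{-2}$. The median errs by this much only if at least half of the copies do. Since $2^R\ge4K$, for $v\ge4$ we obtain

$$\mathbb P(Z>v\gamma)\le K(2/v)^R\le4/v^2.$$

Integrating gives $\mathbb EZ\le5\gamma$. ∎

**Lemma B.2.** $\ \mathbb E[\mathcal L(\theta_{t+1})\mid\theta_t,s]\le\mathcal L(\theta_t)-\frac{\mu^2}{4L}(Y_s-3s\lambda_s)$.

*Proof.* Let $g_I=\sum_{k\in I}g_k$. Given the probes, the update direction has mean $g_I$ and variance at most $s\lambda$. By smoothness, the expected decrease is at least

$$\frac\mu L\Big(\langle g_I,\nabla\mathcal L\rangle-\frac\mu2\|g_I\|^2-\frac\mu2s\lambda\Big).$$

Let $\bar y$ be the mean of the $y_k$. Assumption 3.2 and the identity $1-\mu=2\underline c(K-1)$ give

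$$\begin{aligned}\langle g_I,\nabla\mathcal L\rangle-\tfrac\mu2\|g_I\|^2&=\sum_{k\in I}\Big[(1-\tfrac\mu2)y_k+\sum_{j\ne k}\big(1-\tfrac\mu2\mathbf 1_{j\in I}\big)\langle g_j,g_k\rangle\Big]\\&\ge\sum_{k\in I}\Big[(1-\tfrac\mu2)y_k-\underline c\big((K-2)y_k+K\bar y\big)\Big]\\&=(\tfrac\mu2+\underline cK)\sum_{k\in I}y_k-\underline cKs\bar y.\end{aligned}$$

On any set of $s$ tasks, the total estimation error is at most $Z(Y_s+s\lambda)$. The choice of $I$ therefore gives $\sum_{k\in I}y_k\ge Y_s-2Z(Y_s+s\lambda)$. Also $s\bar y\le Y_s$ and $\frac\mu2+\underline cK=\frac12+\underline c\le1$. The last display is thus at least $\frac\mu2Y_s-2Z(Y_s+s\lambda)$. Take expectations and apply Lemma B.1. ∎

**Accuracy.** Sort the $y_k$ in decreasing order and split the ranks into the blocks $\{s,\dots,2s-1\}\cap[K]$, for $s\in\mathcal S$. Each entry of block $s$ is at most $Y_s/s$. The triangle inequality gives

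$$G_p(\theta_t)^2=\|y\|_{p/2}\le\sum_{s\in\mathcal S}s^{2/p-1}Y_s=H\sum_s\pi_sY_s .$$

Since $|\mathcal S|\le\Lambda$, we also have $3H\sum_s\pi_ss\lambda_s\le\varepsilon^2/8$. Averaging Lemma B.2 over $s$ and summing over $t$ yields

$$\mathbb E\,G_p(\hat\theta)^2\le\frac{4HL\Delta}{\mu^2T}+\frac{\varepsilon^2}8\le\frac{\varepsilon^2}4.$$

Hence $G_p(\hat\theta)\le\varepsilon$ with probability at least $3/4$.

**Cost.** The assumption on $\varepsilon$ lets us absorb the ceilings into constants. Scale $s$ is used $T\pi_s\le CL\Delta s^{2/p-1}/(\mu^2\varepsilon^2)$ times in expectation. The expected numbers of training and probing samples are therefore

$$\sum_sT\pi_s\,sn_s'\le\frac{C\Lambda N_1}{\mu^2}\sum_ss^{4/p}\le\frac{C\Lambda^2N_1}{\mu^2}K^{4/p},$$

$$\sum_sT\pi_s\,2KRn_s\le\frac{C\Lambda^2N_1K}{\mu^4\sqrt r}\sum_ss^{4/p-1}\le\frac{C\Lambda^3N_1}{\mu^4}\cdot\frac{K+K^{4/p}}{\sqrt r}.$$

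This gives the adaptive rate. An informed algorithm sets $\hat y_k=y_k$ and pays only for training.

With non-adaptive sampling, keep querying $\theta_t$ until every task has supplied $n=2Rn_s+n_s'$ gradients, and discard those that are not needed. Round-robin sampling takes $Kn$ queries. Under uniform i.i.d. sampling, a Chernoff bound shows that $8Kn$ queries suffice except with probability $Ke^{-3n}\le1/2$, because $n\ge\Lambda$. The expected number is then at most $16Kn$. In both cases the total obeys the probing bound above with $r$ replaced by $1$.

Finally, stop the algorithm at four times the bound on its expected cost. This adds at most $1/4$ to the failure probability. ∎

### B.2 An Orthogonal Handover

We need a version of Example 2.1 in which $W$ is nearly flat at every point that an algorithm can reach without knowing two hidden directions. For orthonormal $a,b\in\mathbb R^n$, $n\ge3$, define the cone

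$$\mathcal C=\{x:\ |\langle a,x\rangle|\le\|x\|/10,\ \ |\langle b,x\rangle|\le\|x\|/10\}.$$

Let $x_\perp$ be the component of $x$ orthogonal to $a$ and $b$. If $f_0$ is smooth on $\mathbb R^3$ and even in its third variable, its *lift* is the smooth function $f(x)=f_0(\langle a,x\rangle,\langle b,x\rangle,\|x_\perp\|)$. We have

$$\nabla f=\partial_1f_0\,a+\partial_2f_0\,b+\partial_3f_0\,x_\perp/\|x_\perp\|,\tag{4}$$

where the last term is zero if $x_\perp=0$. Lifting thus preserves inner products of gradients. It also preserves global bounds on the Hessian: the only new eigenvalue is $\partial_3f_0/\|x_\perp\|$, whose absolute value is at most $\sup|\partial_3^2f_0|$.

**Lemma B.3.** For every $m\ge7$ there are lifts $u$ and $W$, of functions depending only on $m$, with the following properties.

1. $\langle\nabla u,\nabla W\rangle=0$ wherever $u\ge1/8$ and $|W|\le2$.
2. Everywhere, $\|\nabla u\|\le C$ and $\|\nabla^2u\|\le Cm$. Where $|W|\le2$, we have $\|\nabla W\|\le Cm$ and $\|\nabla^2W\|\le Cm^2$.
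3. Where $u\ge1/4$, we have $\|\nabla u\|\ge c$. Where $u\le1/4$ and $|W|\le1$, we have $\|\nabla W\|\ge1$.
4. If $\|x\|\ge6$, then $u(x)=\|x\|$. Otherwise $u(x)<6$.
5. On $\mathcal C$, we have $u\ge0.9$ and $|W|+\|\nabla W\|\le Cme^{-m/4}$.

*Proof.* **Step 1: a radius and a latitude.** Work in $\mathbb R^3$ with $a=e_1$ and $b=e_2$. Choose a smooth $\psi:[0,\infty)\to[0,1]$ with $\psi=1$ on $[0,2]$, $\psi=0$ on $[6,\infty)$, and $|\psi'|\le1/2$. Put

$$\Phi(x)=x-\psi(\|x\|)a,\qquad\Gamma=\|\Phi\|.$$

The map $\Phi$ is the identity plus a $\frac12$-Lipschitz map. It is therefore a diffeomorphism whose Jacobian has singular values in $[\frac12,\frac32]$. Since $\Phi(a)=0$, the function $\Gamma$ is smooth away from $a$, with $\frac12\le\|\nabla\Gamma\|\le\frac32$.

For $\|x\|\le2$ we have $\Gamma=\|x-a\|$, and for $\|x\|>2$ we have $\Gamma>1$. Thus $\{\Gamma\le1\}$ is the unit ball about $a$. The bijection $\Phi$ fixes every point with $\|x\|\ge6$, so $\Gamma=\|x\|$ there and $\Gamma<6$ elsewhere.

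For $x\ne a$, follow the field $-\nabla\Gamma/\|\nabla\Gamma\|^2$ for the signed time $\Gamma(x)-1$. The function $\Gamma$ is proper and decreases at unit speed, so the trajectory exists and ends at a point $a+\omega(x)$ with $\|\omega(x)\|=1$. The map $\omega$ is smooth and constant along trajectories. It equals $(x-a)/\|x-a\|$ when $\Gamma\le1$, and it is constant along rays in $\{\|x\|\ge6\}$. Since $\nabla\Gamma(x)\in\operatorname{span}(a,x)$, we also have $\omega(x)\in\operatorname{span}(a,x)$.

Choose a smooth $\varphi\ge1/16$ that is constant near $0$, satisfies $0\le\varphi'\le1$, and has $\varphi(t)=t$ for $t\ge1/8$. Define

$$\varrho=\varphi(\Gamma),\qquad\zeta=\begin{cases}\langle b,x\rangle/\varrho&\text{if }\Gamma\le1,\\ \langle b,\omega(x)\rangle&\text{if }\Gamma\ge1/8.\end{cases}$$

The two formulas agree on the overlap. Both functions are smooth on $\mathbb R^3$ and even in the third coordinate, and $|\zeta|\le1$. Their first and second derivatives are bounded, by compactness for $\|x\|\le6$ and by homogeneity outside. They satisfy three further properties.

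- Where $\varrho\ge1/8$, we have $\nabla\varrho\perp\nabla\zeta$ and $\|\nabla\varrho\|\ge1/2$.
- Where $1/8\le\varrho\le1$, we have $\|\nabla\varrho\|=1$ and $\|\nabla\zeta\|^2=(1-\zeta^2)/\varrho^2$.
- On $\mathcal C$, we have $\varrho\ge0.9$ and $|\zeta|\le1/4$.

For the last one, note that $\|x-a\|^2\ge\|x\|^2-\|x\|/5+1\ge0.99$ on $\mathcal C$. Also $\zeta(0)=0$, and for nonzero $x\in\mathcal C$ the inclusion $\omega(x)\in\operatorname{span}(a,x)$ gives $|\zeta|\le|\langle b,x\rangle|/\|x-\langle a,x\rangle a\|\le1/4$.

Now lift $\varrho$ and $\zeta$ to $\mathbb R^n$. These properties persist, with the same constants.

**Step 2: the pair $(u,W)$.** Choose a smooth nondecreasing $B$ with $B=0$ on $(-\infty,0.5]$ and $B=1/2$ on $[0.8,\infty)$. Put $\chi(t)=t^2B'(t)$, and let $X(\tau,t)$ be its flow, so that $\partial_\tau X=\chi(X)$ and $X(0,t)=t$.

The flow preserves the interval $(0.5,0.8)$ and fixes all other points. Like any one-dimensional flow, it satisfies

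$$\partial_\tau X=\chi(t)\,\partial_tX,\qquad\partial_tX=\exp\int_0^\tau\chi'(X(\tau',t))\,d\tau'.$$

For bounded $\tau$, its first and second derivatives are bounded, and $\partial_tX\ge c$.

Fix a smooth $\beta$ on $[-1,1]$ that equals $1/(1-v^2)$ for $|v|\le3/4$. Let $h(z)=\int_0^z\tanh(mv)\beta(v)\,dv$. Then $|h|,|h'|\le C$ and $|h''|\le Cm$. Define

$$u=X(h(\zeta),\varrho),\qquad W=e^{-mB(\varrho)}\sinh(m\zeta).$$

Their gradients are

$$\nabla u=\partial_tX\cdot\big(\nabla\varrho+\chi(\varrho)h'(\zeta)\nabla\zeta\big),$$

$$\nabla W=me^{-mB(\varrho)}\big(\cosh(m\zeta)\nabla\zeta-B'(\varrho)\sinh(m\zeta)\nabla\varrho\big).$$

**Step 3: verification.** If $|W|\le2$, then $e^{m|\zeta|}\le5e^{m/2}$, so $|\zeta|\le3/4$. In this case we also have $e^{-mB}\cosh(m\zeta)\le3$. Property 2 now follows by differentiation.

If $u\ge1/8$, then $\varrho\ge1/8$, and $\langle\nabla u,\nabla W\rangle$ is a multiple of

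$$B'(\varrho)\Big(\varrho^2h'(\zeta)\cosh(m\zeta)\|\nabla\zeta\|^2-\sinh(m\zeta)\|\nabla\varrho\|^2\Big).$$

The first factor vanishes unless $0.5<\varrho<0.8$. In that range the second factor vanishes for $|\zeta|\le3/4$, by the choice of $h$. This proves property 1.

If $u\ge1/4$, then $\|\nabla u\|\ge\partial_tX\,\|\nabla\varrho\|\ge c$. If $u\le1/4$ and $|W|\le1$, then $\varrho\le1/4$, $W=\sinh(m\zeta)$ and $|\zeta|\le1/2$. The derivative of $\zeta$ along $b$ is then $(1-\zeta\,\partial_b\varrho)/\varrho\ge2$. This proves property 3.

Finally, where $\varrho\ge0.8$ we have $u=\varrho$ and $W=e^{-m/2}\sinh(m\zeta)$, and elsewhere $u<0.8$. Properties 4 and 5 follow. ∎

### B.3 A Chain of Orthogonal Tasks

In B.3 and B.4 we also allow $K=1$. Put $\delta=1/(4K)$. Take $m=C\Lambda$ large enough that $|W|+\|\nabla W\|\le\delta$ on $\mathcal C$.

The chain has $M$ stages, where $M$ is a positive multiple of $2K$. Stage $i$ has an *owner* $\kappa(i)\in[K]$. The owners of the odd stages cycle through $1,\dots,K$. The owners of the even stages are independent and uniform. Any $2K$ consecutive stages therefore include every owner. Let $i^-$ be the last stage before $i$ with the same owner as $i$.

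The parameter $\theta$ consists of blocks $x_{i,k}\in\mathbb R^n$, for $i\in[M]$ and $k\in[K]$. Stage $i$ uses the block $x_i=x_{i,\kappa(i)}$ and an orthonormal pair $a_i,b_i$. Let $\mathcal C_i$ be the corresponding cone, and let $u_i,W_i$ be the functions of Lemma B.3 evaluated at $x_i$.

Fix five smooth scalar functions with bounded first and second derivatives:

- $P$ is nondecreasing, $P=0$ on $(-\infty,6]$, and $P'=1$ on $[7,\infty)$.
- $D$ is nonincreasing, $D=1$ on $(-\infty,\frac18]$, $D=0$ on $[8,\infty)$, and $D'\le-c$ on $[\frac14,7]$.
- $Q$ is nonincreasing, $Q=1$ on $(-\infty,\frac14]$, and $Q=0$ on $[\frac12,\infty)$.
- $A$ takes values in $[0,1]$, $A=0$ on $[-\frac12,\frac12]$, $A=1$ outside $(-1,1)$, and $|A'|\le3$.
- $S(v)=v$ on $[-1,1]$, $S'=0$ outside $(-2,2)$, and $|S|\le2$.

Define

$$f_i=-8Q(u_i)-A(W_{i-1})D(u_i)-4Q(u_{i^-})S(W_{i-1}),$$

$$F_k=\sum_{i=1}^MP(\|x_{i,k}\|)+\sum_{i:\,\kappa(i)=k}f_i .$$

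Here $A(W_0):=1$, $S(W_0):=0$, and $Q(u_{i^-}):=1$ if $i^-$ does not exist.

Informally, the owner of stage $i$ lowers $u_i$, which amplifies $\nabla W_i$. The next owner can then raise $W_i$, which switches on its own pull on $u_{i+1}$.

Let $j=j(\theta)$ be the largest $i$ with $x_i\notin\mathcal C_i$, or $0$ if there is none. Let $F_k^{\le j}$ be $F_k$ with the terms $f_i$, $i>j$, removed. Let $\iota=\iota(k,\theta)$ be the first stage after $j$ owned by $k$, so that $\iota\le j+2K$. If there is no such stage, set $f_\iota=0$.

**Lemma B.4.**

1. $\langle\nabla F_k,\nabla F_{k'}\rangle=0$ everywhere for $k\ne k'$.
2. Each $F_k$ and $F=\sum_kF_k$ are $L_0$-smooth with $L_0=Cm^2$, and $F(0)-\inf F\le34M$.
3. If $x_M\in\mathcal C_M$, then $\max_k\|\nabla F_k(\theta)\|\ge c_1$, for a universal $c_1>0$.
4. $\nabla F_k(\theta)=\nabla F_k^{\le j}(\theta)+\nabla f_\iota(\theta)$. The norm of $\nabla f_\iota$ is at most $Cm$ if $\iota=j+1$, and at most $C\delta$ otherwise. Among the blocks $x_i$ with $i>j$, it can be nonzero only in block $i^*=\max\{j+1,\iota-1\}$.

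*Proof.* (1) A block that is not used by its stage enters only one task. By Lemma B.3(4), $P(\|x_i\|)=P(u_i)$. So $x_i$ enters only $F_{\kappa(i)}$, through $u_i$, and $F_{\kappa(i+1)}$, through $W_i$. The coefficient of $\nabla u_i$ vanishes when $u_i\le1/8$, and that of $\nabla W_i$ vanishes when $|W_i|\ge2$. By Lemma B.3(1), the two contributions to this block are always orthogonal.

(2) Each $f_i$ has Hessian norm at most $Cm^2$ and depends on at most three blocks. Each block enters at most three of the $f_i$. The terms involving $P$ have a bounded block-diagonal Hessian. This gives the smoothness. The bound on the gap follows from $|f_i|\le17$ and $P\ge0=P(0)$.

(3) Call stage $i$ complete if $u_i\le1/4$ and $|W_i|\ge1$. Since $u_M\ge0.9$, there is a first incomplete stage $i$.

Suppose that $u_i>1/4$. We have $A(W_{i-1})=1$, and $i$ equals $l^-$ for at most one $l$. The coefficient of $\nabla u_i$ in $\nabla F_{\kappa(i)}$ is therefore

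$$P'(u_i)-D'(u_i)-Q'(u_i)(8+4v)\quad\text{for some }|v|\le2.$$

This is at least $P'(u_i)-D'(u_i)\ge c$.

Otherwise $u_i\le1/4$ and $|W_i|<1$, so $i<M$. All stages $l\le i$ have $Q(u_l)=1$. The coefficient of $\nabla W_i$ in $\nabla F_{\kappa(i+1)}$ is therefore $-A'(W_i)D(u_{i+1})-4\le-1$.

The two contributions to block $i$ are orthogonal, so they cannot cancel even if they belong to the same task. Lemma B.3(3) finishes both cases.

(4) For $i>j$, both $Q(u_i)$ and $A(W_i)$ vanish near $\theta$. If $i>\iota$ is owned by $k$, then $i$, $i-1$ and $i^-$ all exceed $j$, so $f_i$ vanishes near $\theta$. This gives the decomposition.

If $\iota=j+1$, the remaining claims follow from Lemma B.3(2). If $\iota\ge j+2$, then $f_\iota=-4Q(u_{\iota^-})S(W_{\iota-1})$ near $\theta$. Here $\iota^-\le j$ if it exists, and $|W_{\iota-1}|+\|\nabla W_{\iota-1}\|\le\delta$. ∎

### B.4 Two Oracles

Fix an integer $\nu\ge1$ and split $\mathbb R^n$ into $2\nu$ orthogonal copies of $\mathbb R^{n_0}$. Let $v_{i,l}$ be a uniform unit vector in copy $l$. These *pieces* are independent of each other and of $\kappa$. Set

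$$a_i=\nu^{-1/2}\sum_{l\le\nu}v_{i,l},\qquad b_i=\nu^{-1/2}\sum_{l>\nu}v_{i,l}.$$

The next lemma is a form of the usual hiding argument [6, 7].

**Lemma B.5.** Consider a procedure that adaptively *opens* pieces, learning them exactly, and *measures* pieces, learning $\langle z,v_{i,l}\rangle$ for a vector $z$ of its choice. Suppose it measures each piece at most $N'$ times. If $n_0$ is large enough in terms of $M,\nu,N'$, then with probability at least $31/32$ every measurement of an unopened piece satisfies $|\langle z,v_{i,l}\rangle|\le\|z\|/20$.

*Proof.* Fix a piece $v$, condition on all other randomness, and stop the procedure when it opens $v$. Orthonormalize the vectors used to measure $v$, and pad the list to $e_1,\dots,e_{N'}$. Each $e_t$ is a function of the earlier coordinates $\langle e_1,v\rangle,\dots,\langle e_{t-1},v\rangle$. Given those coordinates, the rest of $v$ is uniform on a sphere of radius at most $1$ in the orthogonal complement. Hence

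$$\mathbb E\sum_t\langle e_t,v\rangle^2\le\frac{N'}{n_0-N'}.$$

By Markov's inequality, the sum exceeds $1/400$ with probability at most $400N'/(n_0-N')$. Take a union bound over the $2\nu M$ pieces. ∎

Fix $q\in(0,1]$. For a query $(k,\theta)$, let $\tilde q=q$ if $\iota=j+1$, and $\tilde q=q\delta^2$ otherwise. By Lemma B.4(4),

$$\|\nabla f_\iota\|^2/\tilde q\le Cm^2/q.\tag{5}$$

**Oracle I hides the owner.** Take $\nu=1$. Draw $\xi$ uniformly from $[0,1]$ and return

$$\nabla F_k^{\le j}(\theta)+\frac{\mathbf 1\{\xi\le\tilde q\}}{\tilde q}\nabla f_\iota(\theta).$$

This is unbiased. By (5), the trace and the Frobenius norm of its covariance are at most $Cm^2/q$.

**Proposition B.6.** Suppose $N\le c_2KM/q$ for a small universal $c_2>0$, and let $n_0$ be large enough. Any adaptive algorithm making $N$ queries to Oracle I outputs a point with $x_M\in\mathcal C_M$ with probability at least $15/16$.

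*Proof.* Define a counter by $J_0=0$ and the following rules, capping it at $M$.

- If $\xi_t\le q\delta^2$, call query $t$ a *leak* and set $J_t=J_{t-1}+2K$.
- If $q\delta^2<\xi_t\le q$, call it a *guess*. If $k_t=\kappa(J_{t-1}+1)$, the guess is correct and $J_t=J_{t-1}+1$.
- In all other cases $J_t=J_{t-1}$.

Consider an auxiliary run in which query $t$ is answered by Oracle I for the chain truncated to the stages $i\le J_t$. All the terms involving $P$ are kept; they do not depend on $\kappa$ or on the pieces. Denote the output by $\theta_{N+1}$. This run needs to open only the pieces of stages up to the counter. By Lemma B.5, with probability at least $31/32$ we have $j(\theta_t)\le J_{t-1}$ for all $t\le N+1$.

On this event the auxiliary run agrees with the true run. Indeed, the answers could differ only if $\xi_t\le\tilde q$ and $\iota>J_t$. If query $t$ is a leak, then $J_t\ge\min\{M,j+2K\}\ge\iota$, which rules this out. If it is not a leak, then $\xi_t\le\tilde q$ forces $\iota=j+1$. Then either $\iota\le J_{t-1}$ or the query is a correct guess, and again $\iota\le J_t$.

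It remains to bound the counter in the auxiliary run. Call an even stage $i$ *lucky* if one of the first $\lfloor K/64\rfloor$ guesses made while $J=i-1$ is correct. Condition on everything except $\kappa(i)$. Until the counter exceeds $i-1$, no answer depends on $\kappa(i)$, so these guesses follow a fixed list. Stage $i$ is therefore lucky with probability at most $1/64$.

Every even stage that the counter passes is skipped by a leak, or is lucky, or uses more than $K/64$ guesses. The expected number of even stages passed is thus at most

$$2K\cdot Nq\delta^2+\frac M{128}+\frac{64Nq}K\le\frac M{64}$$

for small $c_2$. Reaching $J_N=M$ requires passing all $M/2$ even stages, so it has probability at most $1/32$. Outside the two exceptional events, $j(\theta_{N+1})<M$. ∎

**Oracle II hides the direction.** By (4), the component of $\nabla f_\iota$ in block $i^*$ has the form

$$\alpha_1a_{i^*}+\alpha_2b_{i^*}+\alpha_3x_{i^*}.$$

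The coefficients are determined by $\kappa$, $\theta$ and the numbers $\langle v_{i,l},x_i\rangle$. On $\mathcal C$ we have $|\langle a,x\rangle|,|\langle b,x\rangle|\le\|x_\perp\|$, so $|\alpha_1|,|\alpha_2|\le2\|\nabla f_\iota\|$.

The oracle draws independent uniform $\xi_1,\dots,\xi_{2\nu}$. It returns $\nabla F_k(\theta)$, except that within $\alpha_1a_{i^*}+\alpha_2b_{i^*}$ each piece $v_{i^*,l}$ is multiplied by $\mathbf 1\{\xi_l\le\tilde q\}/\tilde q$. We call the piece *exposed* if this indicator is $1$. If $\iota$ does not exist, the oracle returns the exact gradient.

This oracle is unbiased. By (5), its covariance has at most $2\nu$ nonzero eigenvalues, each at most $Cm^2/(q\nu)$. Its trace is therefore at most $Cm^2/q$, and its Frobenius norm is at most $Cm^2/(q\sqrt\nu)$.

**Proposition B.7.** Suppose the task sequence is scheduled, or is i.i.d. from a vector $w$ that depends only on $\kappa$. Give the algorithm $\kappa$, and let it read all the numbers $\langle v_{i,l},x_i\rangle$ at $N''$ points of its choice. Suppose $N\le c_3KM/q$ for a small universal $c_3>0$, and let $n_0$ be large enough in terms of $M,\nu,N,N''$. After $N$ queries to Oracle II, the output has $x_M\in\mathcal C_M$ with probability at least $15/16$.

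*Proof.* **The counter.** Start with $J=U=V=0$. At query $t$:

- Add $\#\{l:\xi_{t,l}\le q\delta^2\}$ to $V$.
- If $k_t=\kappa(J+1)$, add $\#\{l:\xi_{t,l}\le q\}$ to $U$.
- If now $V\ge\nu/800$, make a *jump*: raise $J$ by $2K$ and reset $U$ and $V$ to zero. Otherwise, if $U\ge\nu/800$, raise $J$ by $1$ and reset $U$.

Cap $J$ at $M$, and let $J_t$ be its value after query $t$. This process depends only on $\kappa$, the task sequence and the $\xi_{t,l}$.

**The counter bounds progress.** Simulate the run as follows. Measure all pieces at every point the algorithm uses. At query $t$, open the pieces of the stages $i\le j(\theta_t)$ and the exposed pieces. This information determines the answer. We work on the event of Lemma B.5 and prove by induction that $j(\theta_t)\le J_{t-1}$ for $t\le N+1$.

Assume this for the first $t\ge0$ queries, and take $i>J_t$. The only opened pieces of stage $i$ are the exposed ones. Consider an exposure at a time $t'\le t$.

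- If its rate was $q$, then $i=j(\theta_{t'})+1$. This forces $i=J_{t'-1}+1$ and $k_{t'}=\kappa(i)$. The counter has not moved since, so the exposure is counted in the current $U$.
- If its rate was $q\delta^2$, then $i\le J_{t'-1}+2K$. No jump has occurred since, so the exposure is counted in the current $V$.

Stage $i$ therefore has fewer than $\nu/400$ opened pieces. Let $x_i^{(l)}$ be the component in copy $l$ of the block $x_i$ of $\theta_{t+1}$. By Cauchy–Schwarz,

$$|\langle a_i,x_i\rangle|\le\frac1{\sqrt\nu}\sum_{l\text{ opened}}\|x_i^{(l)}\|+\frac1{20\sqrt\nu}\sum_{l\le\nu}\|x_i^{(l)}\|\le\frac{\|x_i\|}{10}.$$

The same holds for $b_i$. Thus $x_i\in\mathcal C_i$, which completes the induction.

**The counter is slow.** In the scheduled case, let $\mathcal I$ be the set of even stages. In the i.i.d. case, condition on $\kappa$ and let $\mathcal I$ be the set of odd stages whose owner $k$ has $w_k\le2/K$. At least half of the tasks have such a weight. In both cases $|\mathcal I|\ge M/4$.

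Let $n_1=\lfloor c_4K/q\rfloor$, where $c_4=1/(3200\cdot256)$. Call $i\in\mathcal I$ *lucky* if $U$ reaches its threshold within the first $n_1$ queries made while $J=i-1$. Let $\tau$ be the first time at which $J=i-1$, if there is one, and put

$$Y=\#\{(t,l):\ \tau<t\le\min\{\tau+n_1,N\},\ \ k_t=\kappa(i),\ \ \xi_{t,l}\le q\}.$$

Set $Y=0$ if there is no such time.

In the scheduled case, $\tau$ is a stopping time for the $\xi_t$. It is determined by them, the schedule and $\kappa(1),\dots,\kappa(i-1)$, and $\kappa(i)$ is uniform and independent of all of these. In the i.i.d. case, $\tau$ is a stopping time for the pairs $(k_t,\xi_t)$, and $w_{\kappa(i)}\le2/K$. In both cases $\mathbb EY\le4\nu qn_1/K$. A lucky stage has $Y\ge\nu/800$, so Markov's inequality shows that $i$ is lucky with probability at most $1/256$.

The expected number of jumps is at most $2\nu q\delta^2N/(\nu/800)=100qN/K^2$. Every stage of $\mathcal I$ that the counter passes is skipped by a jump, or is lucky, or uses more than $c_4K/q$ queries. The expected number passed is therefore at most

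$$\frac{200qN}K+\frac M{256}+\frac{qN}{c_4K}\le\frac M{128}$$

for small $c_3$. Hence $\mathbb P(J_N=M)\le1/32$. Adding the failure probability of Lemma B.5 completes the proof. ∎

### B.5 Proof of Theorem 4.1

It suffices to give a random instance on which the success probability is below $1/2$.

**Scaling.** Let $\varepsilon'=2\varepsilon/c_1$ and

$$\mathcal L_k(\theta)=\frac{L_0\varepsilon'^2}L\,F_k\Big(\frac{L\theta}{L_0\varepsilon'}\Big).$$

Gradients and oracle answers are multiplied by $\varepsilon'$. The gradients remain orthogonal, and the losses and their sum are $L$-smooth.

Let $M$ be the largest multiple of $2K$ not exceeding $L\Delta/(34L_0\varepsilon'^2)$. Then the gap is at most $\Delta$. By (3), $M$ is positive, and hence $M\ge cL\Delta/(\Lambda^2\varepsilon^2)$. By Lemma B.4(3), every output with $x_M\in\mathcal C_M$ has $G_p\ge G_\infty\ge2\varepsilon$.

**The term $K/\sqrt r$.** Use Oracle I with $q=Cm^2\varepsilon'^2\sqrt r/\sigma^2$. By (3), $q\le1$, and Assumption 3.3 holds. Proposition B.6 shows that adaptive algorithms need at least

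$$c_2KM/q\ge c\Lambda^{-4}N_1K/\sqrt r$$

samples.

**The term $K$.** Use Oracle II with $\nu=\lceil r\rceil$ and $q=Cm^2\varepsilon'^2/\sigma^2\le1$. Again Assumption 3.3 holds. Instances with the same $\kappa$, together with their oracles, differ by an orthogonal change of coordinates. A tuned weight vector therefore depends only on $\kappa$. Proposition B.7 shows that scheduled and tuned algorithms need at least $c\Lambda^{-4}N_1K$ samples.

**The term $K^{4/p}$.** Apply the preceding construction with a single task, so that $m$ is a constant. Use gap $\Delta/K$ and accuracy $\varepsilon_1=2\varepsilon K^{-1/p}$, which (3) permits. With one task, every algorithm is scheduled. By (4), exact gradient norms are determined by the extra readings allowed in Proposition B.7. Thus, even with exact norms at any fixed number of points, an algorithm making at most

$$N^*=c\,\frac{L(\Delta/K)\sigma^2}{\varepsilon_1^4}\ge c'N_1K^{4/p-1}$$

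queries reaches gradient norm at most $\varepsilon_1$ with probability at most $1/16$. Here $c'>0$ is universal.

Give each of the $K$ tasks an independent copy of this instance, on its own coordinates. The gradients are orthogonal, and Assumptions 3.1 and 3.3 hold. Consider an informed algorithm with at most $KN^*/4$ queries. Call task $k$ *cheap* if it is queried at most $N^*$ times and $\|\nabla\mathcal L_k(\hat\theta)\|\le\varepsilon_1$.

Simulating the other tasks, and stopping before task $k$ exceeds $N^*$ queries, shows that each task is cheap with probability at most $1/16$. With probability at least $7/8$, fewer than $K/2$ tasks are cheap. Fewer than $K/4$ tasks are queried more than $N^*$ times. So with probability at least $7/8$, more than $K/4$ tasks have gradient norm above $\varepsilon_1$, and

$$G_p(\hat\theta)>\varepsilon_1(K/4)^{1/p}\ge\varepsilon.$$

Informed algorithms therefore need $cN_1K^{4/p}$ samples. Adaptive and scheduled algorithms are special cases. So are tuned algorithms, because all instances in this family differ by orthogonal changes of coordinates.

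In each class, the larger of the applicable lower bounds is at least half their sum. This gives (2) and proves the theorem. ∎
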